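\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tdwell}{T^{\mathrm{dwell}}}
\newcommand{\tmax}{t_{\max}}

\title{Finite-time consensus of labeled agents with polylogarithmically many cloud accesses each}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often $N$ single-integrator agents must connect to a cloud server to reach consensus, when they can neither send nor listen between connections. The agents have distinct labels and share a clock, a starting time and their timing constants. They know neither $N$ nor the graph beyond their neighbors. For every directed graph with a spanning tree, we give a randomized algorithm that reaches exact consensus in finite time under any prescribed dwell time. It stores records of polynomial size, and with high probability each agent connects $O(\log^3 N)$ times in all. For connected undirected graphs, an adaptation of known tree-merging methods reaches the exact average deterministically, with $3\lfloor\log_2 N\rfloor+3$ connections per agent and a bounded number of entries per record. We prove that this order is optimal on paths, even for the average agent, among algorithms that leave agents at rest when they start in agreement.
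\end{abstract}

\section{Introduction}

This paper concerns agents that share information only by leaving records on a passive server, or ``cloud.'' The standard example is a team of submarines. A vehicle can reach the server only by surfacing, and before it dives it must decide how to move and when to surface again. Nobody can call it back in the meantime. Listening therefore costs as much as transmitting, and the natural measure of effort is the number of surfacings.

Bowman, Nowzari and Pappas~\cite{BNP} propose a self-triggered algorithm for this setting. Their main result, \cite[Theorem~3.3]{BNP}, states that on a connected undirected graph the agents reach consensus asymptotically, and a dwell time excludes Zeno behavior. Every agent keeps surfacing forever, and no bound is given on the time or the number of surfacings needed to reach a given accuracy. We replace this conclusion by exact consensus after few surfacings, and we remove the assumption that links are two-way.

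\emph{Literature review:}
Most work on event-triggered consensus, surveyed in~\cite{NGC}, lets agents receive messages at all times. This includes the minimization of update instants in~\cite{SCP}. In the cloud model, Adaldo et al.~\cite{ALDJ} treat second-order agents with disturbances, and Namba and Takaba~\cite{NT} treat general linear agents on directed graphs. These works cover richer dynamics than ours. They prove asymptotic or practical convergence without Zeno behavior, rather than exact agreement after finitely many accesses.

The closest quantitative results concern the sleeping model of distributed computing, where a node pays for each round in which it is awake. On undirected graphs with a known bound on $N$, broadcast is possible with $O(\log N)$ awake rounds per node. Chang et al.~\cite{Chang} show this with randomization. Barenboim and Maimon~\cite{BM} show it deterministically, and for general computations; see also~\cite{AMP}. These algorithms merge trees in the manner of~\cite{GHS} and use each tree edge in both directions. We know of no polylogarithmic bound for one-way links in either model.

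As for lower bounds, Chang et al.~\cite{Chang} show that in a broadcast along a path, with probability $1/2$, \emph{some} node is awake $\Omega(\log N)$ times. The bound in~\cite{BM} comes from counting all messages, but concerns deterministic leader election with bounded running time and very large labels. The node-averaged bounds in~\cite{DPR} are for messages of limited size.

\emph{Statement of contributions:}
All results are for the model of Section~\ref{se:model}, in which labeled agents start together and share a clock and timing constants.

Our main contribution is Theorem~\ref{th:directed}. On any unknown digraph with a spanning tree, a randomized algorithm with records of polynomial size reaches exact consensus, and with high probability it uses $O(\log^3N)$ surfacings per agent. The difficulty is that an agent does not know who reads its record and need never hear from them. We construct a random ordering of the agents that each one computes from upstream data alone. It keeps every edge along which surfacings are already well scheduled, and gains each other edge with probability at least $1/2$.

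For the undirected graphs of~\cite{BNP}, Theorem~\ref{th:undirected} gives exact average consensus with at most $3\lfloor\log_2N\rfloor+3$ surfacings per agent, in logarithmic time and with small records. Here the method is that of~\cite{BM,GHS}. What we add is a schedule that needs no bound on $N$ and keeps every dive between prescribed limits.

Finally, Theorem~\ref{th:lower} shows that $\Omega(N\log N)$ surfacings \emph{in total} are needed on a path, for any algorithm that leaves agents at rest when they start in agreement. It allows randomization, unlimited records and unlimited time.

\section{Problem Statement}

Consider $N\ge2$ agents, labeled $1,\dots,N$, with dynamics
\begin{equation}\label{eq:dyn}
\dot x_i(t)=u_i(t),\qquad x_i(t)\in\mathbb{R}.
\end{equation}
The communication graph $\GG$ has an edge $(j,i)$, and we write $j\in\NN_i$, if agent $i$ may read the record of agent $j$. We call $j$ an \emph{ancestor} of $i$ if there is a directed path from $j$ to $i$, possibly with no edges. The graph has a spanning tree if the set $\mathcal{R}$ of agents that are ancestors of all agents is nonempty. In that case we put
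\[
\bar x=\frac1{|\mathcal{R}|}\sum_{i\in\mathcal{R}}x_i(0).
\]
If $\GG$ is strongly connected, or undirected and connected, then $\bar x$ is the average of all initial states.

\subsection{Cloud communication model}\label{se:model}

As in~\cite{BNP}, the cloud stores data but does not compute, access is instantaneous, and times refer to a common clock. Initially agent $i$ knows its label, its state and the labels in $\NN_i$. Every agent surfaces at time $0$, and this surfacing is counted.

When agent $i$ surfaces at time $t$, it downloads, for each $j\in\NN_i$, the last record that $j$ uploaded strictly before $t$. It then uploads its own record and chooses its next surfacing time and its control until that time. If it chooses never to surface again, its last record stays on the cloud.

\begin{remark}
{\rm The records in~\cite{BNP} consist of three times, a position, a velocity and a promise. Ours have different contents, and our algorithms use the labels. Theorem~\ref{th:lower} shows that labels or randomness are needed for bounds like ours. We also use one dwell time for all agents, whereas~\cite{BNP} allows individual ones. Any common upper bound on those will do.}
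\end{remark}

\begin{problem}
Given a dwell time $\tdwell>0$, find an algorithm under which consecutive surfacings of each agent are at least $\tdwell$ apart, all states equal $\bar x$ from some finite time on, and the agents surface as few times as possible.
\end{problem}

\section{Distributed Trigger Design}

In both of our algorithms the agents hold still until they know $\bar x$, and then move to it. The saving comes from the order of the surfacings. If the agents on a path surface one after another, information crosses the whole path at the cost of one surfacing each. The task is to find such orders with few surfacings.

\subsection{Undirected graphs}

Fix $0<\tdwell<\tmax$, and let
\[
T=\tfrac12(\tmax+\tdwell),\qquad \delta=\tfrac12(\tmax-\tdwell),\qquad g(s)=\frac{s}{1+s}.
\]
In \emph{period} $k\ge1$, agent $i$ surfaces once, at time $kT+\delta\theta_i$. It computes the offset $\theta_i\in[0,1]$ at its previous surfacing. Since $\delta<T$, periods do not overlap.

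The agents maintain a rooted spanning forest of $\GG$. Agent $i$ stores the label $r_i$ of its root, its parent $p_i$ and its depth $h_i$. At time $0$ every agent is a root, with $r_i=i$ and $h_i=0$. All variables of Algorithm~\ref{al:undirected} are kept in the records, so an agent recognizes its children by their parent entries. In each phase, every tree finds an edge $\{a,a'\}$ to the adjacent tree with the smallest root label, turns its pointers toward $a$, and attaches itself there.

\begin{algorithm}[ht]
\caption{Consensus on an undirected graph}\label{al:undirected}
\small
Agent $i$ repeats a phase of three consecutive periods.
\begin{enumerate}
\item \emph{Gather}, with $\theta_i=1/(1+h_i)$. Let $b_i$ be the lexicographic minimum of the values $b_j$ of the children and the tuples $(r_j,i,j,h_i)$ with $j\in\NN_i$ and $r_j\ne r_i$. An empty minimum is $\infty$. Summing over the children, set $s_i=x_i(0)+\sum_j s_j$ and $n_i=1+\sum_j n_j$.
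\item \emph{Scatter}, with $\theta_i=g(h_i)$. A root sets $B_i=b_i$ and $y_i=s_i/n_i$. Any other agent copies $B_i$ and $y_i$ from its parent.

If $B_i=\infty$, stop surfacing. With $k$ the current period, apply $u_i=(y_i-x_i(0))/T$ on $[(k+1)T,(k+2)T)$. At all other times $u_i=0$.

Otherwise write $B_i=(f,a,a',h_a)$ and set $\kappa_i=2(r_i+f)+\mathbf{1}\{r_i>f\}$ and
\[
(q_i,e_i)=\begin{cases}
(a',\,0)& i=a,\\
(\text{the child $j$ with $b_j=B_i$},\ h_a-h_i)& i\ne a,\ b_i=B_i,\\
(p_i,\ e_{p_i}+1)& b_i\ne B_i.
\end{cases}
\]
\item \emph{Merge}, with $\theta_i=g(\kappa_i+g(e_i))$. If $\kappa_{q_i}>\kappa_i$, become a root, with $r_i=i$ and $h_i=0$. Otherwise set $p_i=q_i$, $r_i=r_{q_i}$ and $h_i=h_{q_i}+1$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:merge}
Let $\GG$ be undirected and connected, and let a phase begin with a spanning forest of $m$ trees. If $m=1$, all agents stop in the scatter period, with $y_i=\bar x$. If $m\ge2$, no agent stops, and the phase ends with a spanning forest of at most $m/2$ trees.
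\end{proposition}
\begin{proof}
See Appendix~\ref{ap:merge}.
\end{proof}

\begin{theorem}\label{th:undirected}
Let $\GG$ be undirected and connected. Under Algorithm~\ref{al:undirected}, each agent surfaces at most $3\lfloor\log_2N\rfloor+3$ times, the time between its consecutive surfacings lies in $[\tdwell,\tmax]$, and
\[
x_i(t)=\bar x\quad\text{for all $i$ and all } t\ge(3\lfloor\log_2N\rfloor+4)\,T.
\]
The objective $V(x)=\frac12\sum_{\{i,j\}\in\GG}(x_i-x_j)^2$ is nonincreasing along the trajectory. A record has $O(1)$ entries, and a surfacing of agent $i$ takes $O(|\NN_i|)$ arithmetic operations.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:merge}, one tree remains after at most $\lfloor\log_2N\rfloor$ phases. All agents then stop in the same period $k\le3\lfloor\log_2N\rfloor+2$, knowing $\bar x$. Consecutive surfacings are between $T-\delta=\tdwell$ and $T+\delta=\tmax$ apart. The state is constant outside $[(k+1)T,(k+2)T]$. At time $(k+1+s)T$, with $s\in[0,1]$, we have $x_i=\bar x+(1-s)(x_i(0)-\bar x)$, so $V=(1-s)^2V(x(0))$. The last two claims can be read off the algorithm.
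\end{proof}

\subsection{Scheduling surfacings along one-way links}\label{se:sweep}

We now turn to digraphs, where a tree cannot gather data at its root by reversing its edges. For the rest of this section, agents surface only at multiples of $\tdwell$, which we call \emph{slots}. The dwell time is therefore respected. Records are cumulative: an agent uploads everything it has downloaded. In a \emph{common slot}, all agents surface.

Until Section~\ref{se:unknown}, we assume that the agents share an integer $L\ge4$ such that $n=2^L\ge N$.

For a set $F$ of edges, the \emph{$F$-past} of $v$ is the subgraph formed by $v$ and all paths in $F$ that end at $v$. An agent that knows its $F$-past can compute the number $a(v)$ of agents in it, and its own strongly connected component in $F$. Call the agent with the smallest label in that component its \emph{leader}. Then $v$ can also compute the least numbers of edges $h^-(v)$ and $h^+(v)$ on an $F$-path from $v$ to the leader and from the leader to $v$.

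\begin{definition}
Suppose that each agent $v$ knows its $F$-past and a level $\lambda(v)\in\{0,\dots,n^6\}$, and that the two ends of every edge in $F$ have the same level. An \emph{$(F,\lambda)$-sweep} is a block of consecutive slots indexed, in lexicographic order, by
\[
\{0,\dots,n^6\}\times\{1,\dots,n\}\times\{-n,\dots,n\}.
\]
Agent $v$ surfaces only in the slots $(\lambda(v),a(v),-h^-(v))$ and $(\lambda(v),a(v),h^+(v))$.
\end{definition}

\begin{proposition}\label{pr:sweep}
Suppose there is a path from $u$ to $v$ in which every edge belongs to $F$ or strictly increases $\lambda$. Then everything in the record of $u$ before an $(F,\lambda)$-sweep is in the record of $v$ after it.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:sweep}.
\end{proof}

Thus, if every agent knows its $H$-past, information can cross all paths in $H$ at the cost of two surfacings per agent. We start from $H=\emptyset$ and enlarge $H$ in phases until it contains every edge.

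\subsection{Ordering the agents}

Fix $H$. Give the edges in $H$ length $0$ and all other edges length $1$, and let $d(u,v)\in\{0,1,\dots,\infty\}$ be the resulting distance from $u$ to $v$. Put
\[
\beta=\frac1{8L},\qquad R=32L^2,\qquad K=6L.
\]
Each agent $c$ draws a priority $\pi_c$, uniform on $(0,1)$, and two radii $\rho_c,\rho_c'\in\{0,1,\dots\}$ with $\PP(\rho_c\ge m)=\PP(\rho'_c\ge m)=(1-\beta)^m$. All draws are independent. We say that
\begin{align*}
c\text{ \emph{covers} }v&\quad\text{if } d(c,v)\le\rho_c,\\
c\text{ \emph{captures} }v&\quad\text{if } d(v,c)\le R+\rho_c',\\
c\succ v&\quad\text{if } d(c,v)\le R<d(v,c).
\end{align*}
The relation $\succ$ is asymmetric and does not depend on the draws.

\begin{definition}
The \emph{chain} $\Gamma(A)=(c_1,c_2,\dots)$ of a set $A$ of agents is defined recursively. Call $c\in A$ \emph{eligible} at step $j$ if $c_i\succ c$ for all $i<j$. Then $c_j$ is the eligible agent of largest priority, and the chain ends when no agent is eligible.

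Let $A_v$ be the set of agents that cover $v$. Cut $\Gamma(A_v)$ just after its first member that captures $v$, if there is one. The \emph{word} $W(v)=(W_1(v),W_2(v),\dots)$ lists the priorities of the remaining members in order, followed by zeros.
\end{definition}

Comparing words lexicographically, we define the next edge set by
\begin{equation}\label{eq:next}
H'=\{(u,v)\in\GG:\ W(u)\le W(v)\}.
\end{equation}
The draws are \emph{regular} if all radii are at most $R$, all words have at most $K$ nonzero entries, and the integers $\lceil n^6\pi_c\rceil$ are distinct.

\begin{proposition}\label{pr:order}
For every $H$, we have $H\subseteq H'$. Each edge outside $H$ belongs to $H'$ with probability at least $1/2$. The draws are regular with probability at least $1-4n^{-4}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:order}.
\end{proof}

\begin{remark}
{\rm This construction is a form of directed low-diameter decomposition~\cite{BNW,BFHL}. Priorities combined with geometric radii go back to Linial and Saks~\cite{LS}, and arguments in which a random pivot removes a constant fraction of the candidates are used for parallel reachability by Fineman~\cite{Fineman}. The decompositions in~\cite{BNW,BFHL} have access to the whole graph. Here each agent must find its place from nearby ancestors only.}
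\end{remark}

It remains to let each agent learn its $H'$-past. A path in $H'$ may contain many new edges, so we process the entries of the words from last to first. For $0\le j\le K$, let $F_j$ consist of the edges of $H'$ whose ends have words that agree in the first $j$ entries. Thus $F_0=H'$. For $j\ge1$, let $\lambda_j(v)=\lceil n^6W_j(v)\rceil$. A \emph{phase} consists of the following steps.
\begin{enumerate}
\item[(P1)] Each agent makes fresh draws. Its \emph{ticket} lists its label, its draws, and its incoming edges with their lengths.
\item[(P2)] The agents perform $6R+1$ repetitions of a common slot followed by an $(H,0)$-sweep. Tickets are uploaded in the first common slot.
\item[(P3)] In a common slot, each agent computes and uploads its word.
\item[(P4)] For $j=K,K-1,\dots,1$, the agents perform an $(F_j,\lambda_j)$-sweep. Then $H'$ replaces $H$.
\end{enumerate}
Tickets and words are tagged with the phase to which they belong.

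\begin{proposition}\label{pr:phase}
Suppose that every agent knows its $H$-past at the start of a phase, and that the draws are regular. Then each agent has the data it needs at every step, and it knows its $H'$-past at the end. If there is a path in $H'$ from $u$ to $v$, everything in the record of $u$ before the phase is in the record of $v$ after it.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:phase}.
\end{proof}

\subsection{Unknown network size and stopping}\label{se:unknown}

At time $0$, agent $i$ uploads its \emph{card} $(i,\NN_i,x_i(0))$. An agent is \emph{complete} if, whenever it holds the card of $j$, it also holds the cards of all agents in $\NN_j$. It can test this itself. Since it holds its own card and receives cards only from ancestors, it is complete exactly when it holds the cards of all its ancestors.

If $\GG$ has a spanning tree, a complete agent $i$ can compute $\bar x$. Indeed, $\mathcal{R}$ is the set of ancestors of $i$ that have paths to all ancestors of $i$. Members of $\mathcal{R}$ clearly have this property, and an agent with this property reaches $\mathcal{R}$ and hence everyone. All the paths in question are described by the cards that $i$ holds.

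Algorithm~\ref{al:directed} tries the values $L=4,8,16,\dots$ in turn. If $L$ is too small or some draws are not regular, an agent may lack the data that a step requires. It applies the rules to the data it has, and stays submerged through any sweep for which they give no valid slots. The timetable of sweeps and common slots depends only on $L$, so the agents remain in step. Cards are never altered, so the test for completeness remains correct.

\begin{algorithm}[ht]
\caption{Consensus on a directed graph}\label{al:directed}
\small
All agents are initially active. For $L=4,8,16,\dots$, the active agents run this stage.
\begin{enumerate}
\item In a common slot, each agent $i$ downloads its neighbors' records and notes which agents in $\NN_i$ have retired.
\item Starting from $H=\emptyset$, the agents run $5L$ phases on the subgraph of $\GG$ induced by the active agents.
\item In a common slot, each complete agent $i$ marks its record as retired. It applies $u_i=(\bar x-x_i(0))/\tdwell$ for a time $\tdwell$ and never surfaces again. At all other times $u_i=0$.
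\end{enumerate}
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{th:directed}
Let $\GG$ be a digraph with a spanning tree, and let $\tdwell>0$. Under Algorithm~\ref{al:directed}, the following hold, with absolute implied constants.
\begin{enumerate}
\item[(i)] In every execution, all states equal $\bar x$ from some finite time on. Each agent surfaces $O(N)$ times, at least $\tdwell$ apart, and each record has $N^{O(1)}$ entries.
\item[(ii)] With probability at least $1-N^{-2}$, every agent surfaces $O(\log^3N)$ times, and consensus is reached by time $N^{O(1)}\tdwell$.
\item[(iii)] The expected maximum number of surfacings of an agent is $O(\log^3N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In any phase, an agent surfaces at most $3(6R+1)+1+2K\le600L^2$ times. It therefore surfaces at most $3000L^3+2$ times in stage $L$, and $O(L^3)$ times up to the end of that stage.

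By induction, after the $m$th common slot following time $0$, each agent holds the card of every agent that has a path to it with at most $m$ edges. This includes retired agents, because they are complete. Stage $L$ has at least $L^3$ common slots, so all agents have retired by the end of the first stage with $L^3\ge N$. That stage has $L^3\le\max\{64,8N\}$. Up to then there are $O(N)$ phases, and in each of them an agent creates $O(N)$ entries. This proves~(i).

For (ii), consider the first stage with $n=2^L\ge N$. It has $L\le\max\{4,2\log_2N\}$. Condition on everything before this stage, which fixes the set of active agents. Let $H_0=\emptyset$ and define $H_1,\dots,H_{5L}$ from the draws by~\eqref{eq:next}, whether or not the draws are regular. By Proposition~\ref{pr:order}, a given edge between active agents is missing from $H_{5L}$ with probability at most $2^{-5L}=n^{-5}$. The probability that some such edge is missing, or that some phase has irregular draws, is thus at most
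\[
n^2\cdot n^{-5}+5L\cdot4n^{-4}\le6n^{-3}\le N^{-2},
\]
where we used $L\le n/4$ and $n\ge16$.

Suppose that neither happens. By Proposition~\ref{pr:phase} and induction, all phases are carried out correctly, and the last one moves data along every path of active agents. Let $v$ be active, let $w$ be an ancestor of $v$ in $\GG$, and take a path from $w$ to $v$. If all agents on it are active, $v$ receives the card of $w$. If not, the last retired agent on the path is complete and so holds that card. Its successor downloads the card in step~1, and the rest of the path is active. Hence $v$ is complete and retires in step~3. The stages up to this one take $O(L^3n^8)$ slots, and $n\le\max\{16,N^2\}$. This proves (ii).

Finally, (i) and (ii) bound the expectation in (iii) by $O(\log^3N)+N^{-2}\cdot O(N)$.
\end{proof}

\begin{remark}
{\rm We have not optimized the constants, and they are large. Theorem~\ref{th:directed} describes how the cost scales with $N$. We do not claim that Algorithm~\ref{al:directed} is efficient for small teams.}
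\end{remark}

\section{Minimum Number of Surfacings}

In this section, an \emph{algorithm} is any measurable rule by which an agent determines its uploads, controls and surfacing times. The rule may use the agent's label, its neighbors' labels, its initial state, its downloads so far, a private random seed, and $N$. Seeds are independent and identically distributed. Each agent must surface finitely often in bounded time.

An algorithm \emph{respects agreement} if no agent moves when all initial states are equal. This excludes solutions such as sending everyone to the origin. It holds for our algorithms and for that of~\cite{BNP}. For such algorithms a spanning tree is necessary for consensus. Without one, $\GG$ has two strongly connected components with no incoming edges, and if these start at $0$ and at $1$, neither moves.

Let $\GG$ be an undirected path, with positions $1,\dots,N$ to which the labels are assigned in some order. A \emph{relay} is a sequence of surfacings at strictly increasing times in which consecutive surfacings occur at adjacent positions. Suppose $r\ge1$ and that the positions $j\pm r$ exist. Let $\tau_r(j)$ be the time of the first surfacing at $j$ that ends a relay starting at $j-r$ or $j+r$, or $\infty$ if there is none. It is nondecreasing in $r$.

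\begin{proposition}\label{pr:local}
The time $\tau_r(j)$, and the trajectory at position $j$ up to that time, are functions of the labels, seeds and initial states at positions $j-r,\dots,j+r$. These functions do not depend on $j$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:local}.
\end{proof}

The next proof compares surfacing times in disjoint windows, an idea due to Chang et al.~\cite{Chang}. They follow one slow node through the scales. We apply the comparison to a constant fraction of all agents at every scale, which bounds the total.

\begin{theorem}\label{th:lower}
Let $N\ge32$ be even, and let $\GG$ be an undirected path whose left half starts at $0$ and whose right half starts at $1$. Let $N_S(t)$ be the total number of surfacings in $[0,t]$, and let
\[
C=\inf\{N_S(t):\ \max_ix_i(t)-\min_ix_i(t)<1\}.
\]
For every algorithm that respects agreement, there is an assignment of the labels for which
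\[
\EE\,C\ \ge\ \frac N{36}\Big\lfloor\log_4\frac N8\Big\rfloor .
\]
If the algorithm is also deterministic and its behavior is unchanged by relabeling the agents, then $C\ge N^2/128$.
\end{theorem}

\begin{proof}
Let $m=N/2$ and $\nu=\lfloor\log_4(N/8)\rfloor$. Assign the labels $1,\dots,m$ to the left half and the other labels to the right half, in independent uniformly random orders. Let $J=\{j:4^\nu<j\le m-4^\nu\}$. Then $|J|\ge N/4$.

For $j\in J$ and $r\in\{1,4,\dots,4^{\nu-1}\}$, consider the event
\[
E_{j,r}=\big\{\tau_r(j)\le\min\{\tau_r(j-3r),\,\tau_r(j+3r)\}\big\}.
\]
The windows of radius $r$ around $j-3r$, $j$ and $j+3r$ are disjoint and lie in the left half. By Proposition~\ref{pr:local} the three times are exchangeable, so $\PP(E_{j,r})\ge1/3$. Let $Y$ be the number of these events that occur, and let $M=\nu|J|$. Then $0\le Y\le M$ and $\EE Y\ge M/3$. Define $Y'$ in the same way in the right half. It is independent of $Y$.

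Suppose that $\max_ix_i(t)-\min_ix_i(t)<1$. Then in at least one half, say the left, every agent has moved by time $t$. Compare this execution with the one that has the same labels and seeds but all initial states equal to $0$. Nobody moves in the latter, so Proposition~\ref{pr:local} gives $\tau_{4^\nu}(j)\le t$ for all $j\in J$.

A relay from $j\pm4r$ to $j$ visits $j\pm3r$ strictly before it ends, and does so no earlier than $\tau_r(j\pm3r)$. Hence $E_{j,r}$ implies $\tau_r(j)<\tau_{4r}(j)$. Each event $E_{j,r}$ that occurs therefore accounts for a different surfacing in $[0,t]$, and $N_S(t)\ge Y$. It follows that
\[
C\ge\min\{Y,Y'\}\ge\frac{YY'}{M},\qquad\text{so}\qquad \EE\,C\ge\frac M9\ge\frac{\nu N}{36}.
\]
For some assignment of the labels, the expectation over the seeds is at least this average.

Under the last assumption of the theorem, $\tau_r(j)$ has the same value $\sigma_r$ for all $j$ whose window lies in the half that has moved. A relay from distance $r+1$ passes through the neighbor of $j$ on that side, so $\sigma_1<\sigma_2<\dots<\sigma_{4^\nu}\le t$. Thus $C\ge4^\nu|J|\ge(N/32)(N/4)$.
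\end{proof}

Theorems~\ref{th:undirected} and~\ref{th:lower} show that, among algorithms that respect agreement, the worst-case total number of surfacings on connected undirected graphs is $\Theta(N\log N)$. The quadratic bound applies to deterministic rules that treat all agents alike, as the rule of~\cite{BNP} does when the agents start together with equal parameters.

\section{Conclusion}

Labeled agents with a common clock and starting time can reach exact consensus through a cloud and then stop surfacing, without knowing the size of the network. On undirected graphs, $O(\log N)$ surfacings per agent suffice, and on paths this order is optimal even on average for algorithms that respect agreement. On digraphs with a spanning tree, $O(\log^3N)$ suffice with high probability, using records of polynomial size.

For digraphs, the gap between $\log N$ and $\log^3N$ remains open. We also do not know whether a polylogarithmic bound is possible there deterministically or with small records. Our algorithms rely on the exact dynamics~\eqref{eq:dyn}, and we have not treated disturbances.

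\appendix

\section{Proof of Proposition~\ref{pr:merge}}\label{ap:merge}

In the gather period, children surface before their parents. Hence $b_i$, $s_i$ and $n_i$ are the smallest tuple, the sum of initial states and the number of agents in the subtree of $i$. In the scatter period, parents surface first, so every agent receives the values of its root. Since $\GG$ is connected, a tree has no edge to another tree exactly when $m=1$. This proves the claims about stopping.

Let $m\ge2$, and consider a tree $X$ with root label $r$ and tuple $(f,a,a',h_a)$. Then $a\in X$, and $a'$ lies in the adjacent tree $Y$ with the smallest root label, which is $f$. We have $b_i=B_i$ exactly on the path from the root of $X$ to $a$. So the pointers $q_i$ with $i\in X\setminus\{a\}$ describe $X$ rooted at $a$, and $e_i$ is the depth in that tree. The value $\kappa_i$ is a constant $\kappa_X$ on $X$.

Let $f'$ be the root label chosen by $Y$. Since $X$ is adjacent to $Y$, we have $f'\le r$. If $f'<r$, then
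\[
\kappa_Y\le2(f+f')+1<2(r+f)\le\kappa_X.
\]
If $f'=r$, the two trees choose each other, and $\kappa$ is smaller by one on the tree with the smaller root label. Thus $a$ becomes a root exactly when $f'=r$ and $r<f$. No other agent of $X$ does.

For each agent $i$ that does not become a root, $(\kappa_{q_i},e_{q_i})$ is therefore lexicographically smaller than $(\kappa_i,e_i)$. As $\kappa$ is an integer and $0\le g<1$, agent $q_i$ surfaces before $i$ in the merge period. So the new pointers have no cycle, and the new root labels and depths are correct. Each old tree lies within one new tree. A new tree whose root is in $X$ also contains $Y$, which attaches to $X$. Hence there are at most $m/2$ new trees.

\section{Proof of Proposition~\ref{pr:sweep}}\label{ap:sweep}

All agents in a strongly connected component $S$ of $F$ have the same pair $(\lambda,a)$, so we name their slots by the third index. Suppose an item is in the record of $w\in S$ after slot $-h^-(w)$. A shortest $F$-path from $w$ to the leader stays in $S$, and its agents surface in the slots $-h^-(w),\dots,0$, in this order. So the leader has the item after slot $0$. In the same way, a shortest $F$-path from the leader to any $w'\in S$ delivers the item to $w'$ in slot $h^+(w')$.

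Now consider an edge $(w,w')$ of the given path that joins different components. If it increases $\lambda$, it increases $(\lambda,a)$ lexicographically. Otherwise it lies in $F$. Then the levels are equal, and the $F$-past of $w'$ contains both the $F$-past of $w$ and the further agent $w'$, so $a(w)<a(w')$. In both cases all slots of $w$ precede those of $w'$, and $w'$ downloads the item at its first surfacing. The claim follows by induction along the path.

\section{Proof of Proposition~\ref{pr:order}}\label{ap:order}

\emph{Length of a chain.}
Fix a set $A$, and let $D_j$ be the set of eligible agents after $j$ steps, so that $D_0=A$. Given $c_1,\dots,c_j$, the relative order of the priorities in $D_j$ is uniform. So if $D_j\ne\emptyset$, then $c_{j+1}$ is uniform in $D_j$. By asymmetry, at most $|D_j|^2/2$ ordered pairs in $D_j$ satisfy $c\succ w$. Therefore $\EE|D_{j+1}|\le\frac12\EE|D_j|$, and
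\begin{equation}\label{eq:chain}
\PP(|\Gamma(A)|>j)\le n2^{-j},\qquad
\EE|\Gamma(A)|\le\sum_{j\ge0}\min\{1,2^{L-j}\}=L+2\le2L.
\end{equation}
The same bounds hold for a random set $A$ that depends only on the radii.

\emph{Edges that decrease the word.}
Let $(u,v)$ be an edge and let $A=A_u\cup A_v$. We claim that if $W(u)>W(v)$, then some member of $\Gamma(A)$
\begin{center}
(a) covers $u$ but not $v$,\qquad or\qquad (b) captures $v$ but not $u$.
\end{center}
Let $k+1$ be the first position at which the words differ. Then $W_{k+1}(u)=\pi_c$ for some agent $c$. The first $k$ entries of both words come from the same agents $c_1,\dots,c_k$, since priorities are almost surely distinct. These agents also begin $\Gamma(A)$, because at each step the best eligible agent of $A$ is the better of the best eligible agents of $A_u$ and $A_v$.

If $k\ge1$ and $c_k$ captures $v$, then (b) holds, because the word of $u$ continues past $c_k$. Otherwise the chain of $v$ has not been cut, and $W_{k+1}(v)$ is the largest priority of an eligible agent of $A_v$, or $0$ if there is none. As $\pi_c>W_{k+1}(v)$, agent $c$ is not in $A_v$ and is the next member of $\Gamma(A)$. This is (a), and the claim is proved.

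If $(u,v)\in H$, then $d(c,v)\le d(c,u)$ and $d(u,c)\le d(v,c)$ for all $c$. Neither (a) nor (b) is possible, so $H\subseteq H'$.

For any other edge, $d(c,v)\le d(c,u)+1$ and $d(u,c)\le d(v,c)+1$. Put $m_c=\min\{d(c,u),d(c,v)\}$, so that $A=\{c:\rho_c\ge m_c\}$. Condition on $A$ and on all priorities. This fixes $\Gamma(A)$. For $c\in\Gamma(A)$, case (a) forces $\rho_c=m_c$, which has conditional probability $\beta$ because the geometric law is memoryless. Case (b) forces $\rho'_c=d(v,c)-R$. This has conditional probability at most $\beta$, because $\rho'_c$ is independent of the conditioning. By~\eqref{eq:chain},
\[
\PP\big(W(u)>W(v)\big)\le2\beta\,\EE|\Gamma(A)|\le4\beta L=\tfrac12 .
\]

\emph{Regularity.}
A given radius exceeds $R$ with probability at most $e^{-\beta R}=e^{-4L}\le n^{-5}$. By~\eqref{eq:chain}, a given word has more than $K$ nonzero entries with probability at most $n2^{-K}=n^{-5}$. Two given rounded priorities coincide with probability $n^{-6}$. The draws thus fail to be regular with probability at most $2n\cdot n^{-5}+n\cdot n^{-5}+n^2\cdot n^{-6}=4n^{-4}$.

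\section{Proof of Proposition~\ref{pr:phase}}\label{ap:phase}

Write $B(v,m)=\{u:d(u,v)\le m\}$. The $H$-past of an agent shows which of its incoming edges lie in $H$, so it can form its ticket. It can also take part in the sweeps of (P2).

\emph{Tickets.}
After repetition $m+1$ of (P2), agent $v$ holds the tickets of all agents in $B(v,m)$. For $m=0$ this is Proposition~\ref{pr:sweep}. For the induction step, take a path of length $m\ge1$ that ends at $v$, and let $(w,w')$ be its last edge outside $H$. By induction, $w$ holds the ticket of the first agent of the path after repetition $m$. The next common slot gives it to $w'$, and the following sweep gives it to $v$. So after (P2), agent $v$ holds the tickets of $B(v,6R)$.

\emph{Words.}
All radii are at most $R$, so $A_u\subseteq B(u,R)$. The word of $u$ is determined by the set $A_u$, the priorities and the relation $\succ$ on this set, and the list of its members that capture $u$. Each distance test involved asks whether there is a path whose length is at most a given number not exceeding $2R$, and which ends at a given agent of $B(u,R)$. Every such path lies in $B(u,3R)$. Evaluating the definition on any subgraph described by a set of tickets that includes those of $B(u,3R)$ therefore gives the true word $W(u)$. Consequently, $v$ can identify $B(v,3R)$ and compute the words of all its members, including its own.

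\emph{The $F_K$-past.}
Some member of $\Gamma(A_v)$ captures $v$. Otherwise each member $c$ would satisfy $d(c,v)\le R<d(v,c)$, that is, $c\succ v$. As $v\in A_v$, agent $v$ would then still be eligible after the chain had ended, which is impossible.

Thus the last agent listed in any word both covers and captures the owner of the word. If $W(u)=W(v)$ and $c$ is their common last agent, then
\[
d(u,v)\le d(u,c)+d(c,v)\le2R+R.
\]
So $v$ knows all agents that share its word, and all edges among them. Since words have at most $K$ nonzero entries, $F_K$ consists of the edges between agents with equal words. Hence $v$ knows its $F_K$-past.

\emph{From $F_j$ to $F_{j-1}$.}
Suppose that $j\ge1$ and every agent knows its $F_j$-past. The ends of an edge in $F_j$ have the same level $\lambda_j$, so the $(F_j,\lambda_j)$-sweep can be performed. An edge $(u,v)\in F_{j-1}\setminus F_j$ has $W_j(u)<W_j(v)$. The rounded priorities are distinct and positive, so $\lambda_j(u)<\lambda_j(v)$. By Proposition~\ref{pr:sweep}, the sweep moves data along every path in $F_{j-1}$.

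At its last surfacing in this sweep, $v$ therefore holds the ticket and the word of every agent in its $F_{j-1}$-past. Whether an edge lies in $F_{j-1}$ is decided by the words of its two ends. So $v$ finds exactly its $F_{j-1}$-past by searching backward among the agents whose tickets and words it holds, and it can schedule its next surfacing. Downward induction on $j$ ends at $F_0=H'$. The sweep with $j=1$ gives the last claim of the proposition.

\section{Proof of Proposition~\ref{pr:local}}\label{ap:local}

Let $I=\{j-r+1,\dots,j+r-1\}$. Call a surfacing at a position in $I$ \emph{exposed} if it ends a relay from $j-r$ or $j+r$. A surfacing at time $t$ is exposed exactly when $t>0$ and the agent has either a neighbor outside $I$ or a neighbor with an exposed surfacing before $t$. Once an agent has an exposed surfacing, all its later surfacings are exposed.

Take two executions, with a window of radius $r$ in each. Suppose the labels, seeds and initial states in the two windows agree after translation. We claim that corresponding agents in $I$ have the same unexposed surfacings, make the same downloads and decisions at them, and have their first exposed surfacings at the same time.

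The surfacing times of the two executions form a locally finite set, so we may use induction over them. The claim holds at time $0$, when nothing is downloaded. Assume it holds before $t>0$, and consider an agent in $I$ with no exposed surfacing before $t$. It has scheduled the same next surfacing in both executions. If that surfacing is at time $t$, then by the criterion above it is exposed in both or in neither. If it is unexposed, both neighbors are in $I$ and have had only unexposed surfacings before $t$. The agent then downloads the same records in both executions and makes the same decisions. This proves the claim.

The first exposed surfacing at $j$ occurs at $\tau_r(j)$, and the control before that time is chosen at unexposed surfacings. The proposition follows.

\end{document}
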